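# On the Exact Learnability of OR-Gate Distributions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction and History

We determine how many observations are needed to learn *exactly* the output distribution of a depth-one circuit of OR gates, and we give an algorithm that meets this bound in time subquadratic in the number of gates. The circuit has $n$ gates of fan-in at most $k$. Its inputs are hidden fair coins of unrestricted fan-out. The learner sees independent draws of the $n$ outputs, and with probability $1-\delta$ it must produce a generator for precisely the same distribution.

The problem is due to Kearns, Mansour, Ron, Rubinfeld, Schapire and Sellie [10], whose main theorem solves it in time
$$O\big(n^2(2k)^{2k+\log k+1}(\log^2k+\log(n/\delta))\big).$$
Kearns and Mansour [9] extended the method to certain noisy-OR networks, in time proportional to the number of inputs times the number of outputs and exponential in a power of $k$. Later algorithms for related models assume that the wiring is known [6], or rely on conditions satisfied by random wirings [2, 4]. To our knowledge, the bound of [10] is still the best published one for exact learning of the whole class, and no matching lower bound has appeared.

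We improve this bound in both $k$ and $n$. For $k$ we obtain the optimal answer, which is governed by the function
$$\Phi(k)=2k+\max_{s=0,1,2,\ldots}s(k-2^s)=k\log k-k\log\log k+O(k).$$
We prove that $\Theta(2^{\Phi(k)}\log(n/\delta))$ observations are necessary and sufficient, with constants independent of $k$. For growing $k=n^{o(1)}$ and fixed small $\delta$ we also find the leading constant: the number of observations required is
$$(11.618\ldots+o(1))\,2^{\Phi(k)}\ln n .$$
The lower bound holds for every exact learner, whatever its running time or form of hypothesis. It does not apply to approximate learning.

For $n$, we lower the exponent from $2$ to $3/2+\gamma$, for any fixed $\gamma>0$. The algorithm that attains the optimal sample size runs in time
$$O\Big(\big(k^32^{\Phi(k)}\,n+2^{O(k)}n^{3/2+\gamma}\big)\log(n/\delta)\Big).$$
Thus the factor that is superexponential in $k$ falls to roughly the square root of its former value, and it multiplies $n$ rather than $n^2$. In general our exponent is $2\omega/3+\gamma$, where $\omega$ is the exponent of matrix multiplication; the value above uses the recent bound $\omega\le9/4$ [12, 14]. We also show that reconstructing the circuit is at least as hard as L. Valiant's light bulb problem [16], for which $2\omega/3$ is the best exponent we know of at small correlations [8].

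Several of our tools are borrowed. Measuring unions of input sets through the frequency of zeros, and refining classes of indistinguishable inputs, come from [10]. The inclusion-exclusion inequalities in Lemma 3 are a form of the deduction rules of Calders and Goethals [3]. The ordering in Lemma 4 follows the partial identification method of Wigderson and Yehudayoff [17]. Lemma 5 adapts the correlation detection algorithms of G. Valiant [15], Karppa, Kaski and Kohonen [8] and Alman [1], with index recovery in the style of Pagh [13]. The lower bound starts from the familiar systems of odd and even subsets [7, 11].

Two ingredients are new. The first is an extremal bound showing that every union too large to measure can be deduced from smaller ones. The second is a way of removing inputs from the circuit so that only linearly many expensive measurements are made, and so that fast correlation detection applies even when all pairs of outputs are correlated.

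## 2 Preliminaries

We write $\log$ for the base-two logarithm and assume $2\le k\le n$. Our algorithm covers the other cases by increasing $k$ or adding dummy gates.

A circuit is given by sets $S_1,\ldots,S_n$ of inputs, each of size at most $k$. The inputs are independent fair bits, and the output $y_i$ is the OR of those in $S_i$; an empty OR is $0$. The resulting class of distributions is $OR_n^k$, and a draw from the target distribution is an *observation*. The *footprint* of an input $x$ is $F_x=\{i:x\in S_i\}$. We discard inputs with empty footprint. The multiset of footprints specifies the circuit up to the names of its inputs, and $\sum_x|F_x|\le kn$.

**Definition 1** *An algorithm* exactly learns $OR_n^k$ *with confidence $1-\delta$ if, for every target in the class, with probability at least $1-\delta$ it outputs a generator whose distribution equals the target. It* reconstructs *the target if this generator is the target circuit itself, up to the names of the inputs.*

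**Definition 2** *For a set $T$ of gates, let $u(T)=|\bigcup_{i\in T}S_i|$. The* table *of $T$ lists, for each nonempty $O\subseteq T$, the number $m_T(O)$ of inputs $x$ with $F_x\cap T=O$.*

We have
$$\Pr[y_i=0\text{ for all }i\in T]=2^{-u(T)}.\tag{1}$$
Also $u(T)-u(T\setminus O)=\sum_{\emptyset\ne A\subseteq O}m_T(A)$, so Möbius inversion gives, for nonempty $O$,
$$m_T(O)=\sum_{A\subseteq O}(-1)^{|O|-|A|+1}\,u(T\setminus A).\tag{2}$$

Let $\psi(z,\mu)=z\ln(z/\mu)-z+\mu$. The Chernoff bound [5] says that a binomial variable $X$ of mean $\mu$ satisfies $\Pr[X\ge z]\le e^{-\psi(z,\mu)}$ for $z\ge\mu$, and $\Pr[X\le z]\le e^{-\psi(z,\mu)}$ for $z\le\mu$. We reserve the letter $c$ for the constant
$$c=1-\frac{1+\ln\ln2}{\ln2}=0.08607\ldots,\qquad 1/c=11.618\ldots$$
Substitution shows that for all $z>0$,
$$\psi(z/\ln2,\;z)=\psi(z/\ln2,\;2z)=cz.\tag{3}$$

For $k=2,\ldots,8$ the values of $\Phi(k)$ are $4,7,10,13,16,20,24$. To verify the asymptotic formula in Section 1, take $k\ge16$ and write $2^s=\lambda k/\log k$. Then
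$$s(k-2^s)=k\log(k/\log k)+(k\log\lambda-s2^s).$$
The last bracket is at least $-2k$ when $1/2<\lambda\le1$. It is always at most $k$, because $\lambda>1$ implies $s\ge\frac12\log k$ and hence $s2^s\ge\lambda k/2$.

Time is measured on a random access machine, and reading one bit of an observation costs one step. For every fixed $\eta>0$, two $m\times m$ integer matrices can be multiplied with $O(m^{\omega+\eta})$ operations on numbers that are only $O(\log m)$ bits longer than the entries. Here $2\le\omega\le9/4$ [12, 14]. The upper bound on $\omega$ is used only to evaluate our exponent.

## 3 Learning OR-Gate Distributions Exactly

This section proves our main result. Its implied constants may depend on $\gamma$, but not on $n$, $k$ or $\delta$.

**Theorem 1** *Fix $0<\gamma\le1$. There is an algorithm that reconstructs any target in $OR_n^k$ with probability at least $1-\delta$, from $O(2^{\Phi(k)}\log(n/\delta))$ observations and in time*
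$$O\Big(\big(k^32^{\Phi(k)}\,n+2^{O(k)}n^{2\omega/3+\gamma}\big)\log(n/\delta)\Big).$$
*For $\delta\ge1/n$, the number of observations is at most*
$$c^{-1}2^{\Phi(k)}\ln(128k^3n/\delta)+2^{O(k)}\log n.$$

**Proof:** Write $\Phi=\Phi(k)$. By appending empty gates we may assume that $n=g^3$, where $g\ge2$ is a power of two. This multiplies $n$ by at most $8$.

The algorithm maintains a set $K$ of inputs whose entire footprints it has found, and it stores $S_i\cap K$ with each gate $i$. Initially $K$ is empty. The *neighbors* of a gate $i$ are the members of
$$\Gamma_K(i)=\{t:(S_i\cap S_t)\setminus K\ne\emptyset\}.$$
This relation is symmetric, and neighborhoods only shrink as $K$ grows.

The argument has three parts. We first compute the table of any set of at most $\log k+2$ gates without estimating probabilities below $2^{-\Phi}$. Next we use tables to find all remaining inputs of a gate whose neighbors are known. Last, we find neighbors without examining all pairs of gates.

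**Lemma 2** *Let $T$ be a set of gates and $B$ a positive integer. From the number $X$ of observations, out of $N$, that vanish on $T$, one can determine $\min\{u(T),B\}$ with error probability at most $2\exp(-cN2^{-B})$.*

**Proof:** Put $\theta_v=N2^{-v}/\ln2$, and output the number of $v\in\{1,\ldots,B\}$ with $X\le\theta_v$. Let $w=\min\{u(T),B\}$.

The output is too small only if $w\ge1$ and $X>\theta_w$. By (1), $X$ is stochastically dominated by a binomial variable of mean $N2^{-w}$. By (3), this event has probability at most $\exp(-cN2^{-w})$.

The output is too large only if $w<B$ and $X\le\theta_{w+1}$. In this case $X$ has mean $2\cdot N2^{-(w+1)}$, so by (3) the probability is at most $\exp(-cN2^{-(w+1)})$. Each of the two bounds is at most $\exp(-cN2^{-B})$. □(Lemma 2)

The next lemma shows that nothing is lost by taking $B=\Phi$. For nonempty $T$ define
$$\ell(T)=\max_{O\subseteq T,\ |O|\text{ odd}}\ \ \sum_{\emptyset\ne A\subseteq O}(-1)^{|A|+1}u(T\setminus A).$$
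This quantity depends only on the values of $u$ on proper subsets of $T$.

**Lemma 3** *For every nonempty set $T$ of gates, $u(T)=\max\{\ell(T),\ \min\{u(T),\Phi\}\}$.*

**Proof:** By (2), $u(T)-\ell(T)$ is the minimum of $m_T(O)$ over sets $O$ of odd size. Hence $\ell(T)\le u(T)$, and it suffices to prove that $\ell(T)<u(T)$ implies $u(T)\le\Phi$.

Let $r=|T|$. If $r=1$ then $u(T)\le k\le\Phi$. Suppose that $r\ge2$ and $\ell(T)<u(T)$, so that $m_T(O)\ge1$ for every odd $O$. There are $2^{r-1}$ odd subsets, and their sizes sum to $r2^{r-2}$. Counting the wires entering $T$, we get
$$rk\ \ge\ \sum_O|O|\,m_T(O)\ =\ u(T)+\sum_O(|O|-1)\,m_T(O)\ \ge\ u(T)+(r-2)2^{r-2}.$$
With $s=r-2$, this says that $u(T)\le2k+s(k-2^s)\le\Phi$. □(Lemma 3)

Call $T$ *small* if $|T|\le\log k+2$; such a set has at most $4k$ subsets. Given $N\ge2^\Phi$ observations, we compute its table as follows. We count the occurrences of each output pattern on $T$, and apply Lemma 2 with $B=\Phi$ to every nonempty subset. We then apply Lemma 3 to the subsets in order of size, and finish with (2). This takes time $O(N\log k+\mathrm{poly}(k))=O(N\log k)$, and for each fixed small $T$,
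$$\Pr[\text{the computed table of }T\text{ is wrong}]\le8k\exp(-cN2^{-\Phi}).\tag{4}$$
For now we suppose that correct tables are supplied on request. We return to (4) at the end of the proof.

**Lemma 4** *Given $K$, a gate $i$, its fan-in and the set $\Gamma_K(i)$, one can find the footprints of all inputs in $S_i\setminus K$ from at most $k|\Gamma_K(i)|$ tables of small sets, in additional time $\mathrm{poly}(k)(1+|\Gamma_K(i)|)$.*

**Proof:** Let $R=S_i\setminus K$. Its size is known, and we may assume that it is nonempty. We maintain the multiset of *traces* $F_x\cap A$, for $x\in R$. We start with $A=\{i\}$ and add the other neighbors of $i$ to $A$ one at a time. Each $x\in R$ has $F_x\subseteq\Gamma_K(i)$, so the final traces are the footprints.

Inputs of $R$ with equal traces form a *class*, and there are at most $k$ classes. Let $A_0\subseteq A$ consist of the gates whose addition split some class. Then $|A_0|<k$, and the traces of different classes already differ on $A_0$.

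In any nonempty collection of classes, some class is distinguished from all the others by at most $\log k$ gates of $A_0$. To find it, choose a gate on which the collection is not unanimous, keep the smaller side, and repeat until one class remains. Remove that class from the collection and start again. In this way we order the classes as $C_1,\ldots,C_q$, with traces $G_1,\ldots,G_q$, and obtain sets $T_j\subseteq A_0$ of size at most $\log k$ such that
$$G_l\cap T_j\ne G_j\cap T_j\qquad\text{whenever }l>j.$$

To add a gate $t$ we need the numbers $v_j=|C_j\cap S_t|$. Request the table of the small set $T_j\cup\{i,t\}$, and read its entry at $(G_j\cap T_j)\cup\{i,t\}$. Subtract the contribution of the at most $k$ known inputs in $S_i\cap K$. What remains counts the inputs of $R\cap S_t$ whose trace agrees with $G_j$ on $T_j$, so it equals
$$v_j+\sum_{l<j:\ G_l\cap T_j=G_j\cap T_j}v_l .$$
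These equations determine $v_1,\ldots,v_q$ in turn. We then append $t$ to $v_j$ of the identical traces in each class $C_j$. The step uses at most $k$ tables. It takes $\mathrm{poly}(k)$ further time, since traces are compared only on $A_0$. □(Lemma 4)

We say that we *complete* gate $i$ when we apply Lemma 4 and add the inputs found to $K$. Now $|\Gamma_K(i)|\le\sum_{x\in S_i\setminus K}|F_x|$, and each input enters $K$ only once. Consequently, **any sequence of completions requests at most $k^2n$ tables.**

It remains to find neighbors. Draw a separate *pair sample* of $O(4^k\log n)$ observations. By Lemma 2 with $B=2k$, with probability at least $1-n^{-3}$ it gives the correct value of $u$ on all sets of one or two gates. We compute these values only when they are needed. They provide the fan-ins, and they let us test whether $t\in\Gamma_K(i)$ in time $O(4^k\log n)$, by comparing $|S_i|+|S_t|-u(\{i,t\})$ with $|S_i\cap S_t\cap K|$.

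Testing every pair would take quadratic time. The following lemma avoids this by simulating the known part of the circuit and subtracting the correlations that it explains.

**Lemma 5** *Suppose that $K$ and all fan-ins are known, and that every gate has at most $kg^2$ neighbors. Let $P$ be a given set of gates such that*
$$E=\{(i,t):i\in P,\ t\in\Gamma_K(i)\}$$
*has at most $5kg^4\log n$ members. Then $E$ can be listed with probability at least $1-n^{-3}$, from $2^{O(k)}\log n$ fresh observations and in time $2^{O(k)}n^{2\omega/3+\gamma}$.*

**Proof:** Let $\eta=\gamma/2$. Let $\kappa=Ck$, where the integer $C=C(\gamma)$ is large enough that $1400\,\kappa\,16^k\le4^{\eta\kappa}$ for all $k\ge1$. Set
$$d=40\cdot16^k4^\kappa\log n,\qquad p=\Big\lceil\frac{\log g}{2\kappa}\Big\rceil .$$

*Cancelling the known inputs.* Draw an observation $\vec y$. Independently assign random bits to the inputs in $K$, and let $y_i'$ be the OR of those in $S_i\cap K$. Put $w_i=2^{|S_i|}(1-y_i)$ and $w_i'=2^{|S_i\cap K|}(1-y_i')$. By (1),
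$$\mathbf E[w_iw_t-w_i'w_t']=2^{|S_i\cap S_t|}-2^{|S_i\cap S_t\cap K|}.\tag{5}$$
This is at least $1$ if $t\in\Gamma_K(i)$, and it is $0$ otherwise.

Repeat the experiment $d$ times. Let $\vec a_i\in\mathbb Z^{2d}$ list the pairs $(w_i,w_i')$, and let $\vec b_i$ list the pairs $(w_i,-w_i')$. Then $\langle\vec a_i,\vec b_t\rangle/d$ is an average of $d$ independent terms in $[-4^k,4^k]$. By Hoeffding's inequality, it differs from (5) by more than $2^{-\kappa-1}$ with probability at most $2e^{-5\log n}\le2n^{-7}$. Define
$$M_{it}=\big(2\langle\vec a_i,\vec b_t\rangle/d\big)^{2p}.$$
With probability at least $1-2n^{-5}$, all pairs satisfy
$$M_{it}\ge1\ \text{ if }t\in\Gamma_K(i),\qquad 0\le M_{it}\le2^{-2\kappa p}\le1/g\ \text{ otherwise}.\tag{6}$$
We assume (6) from here on.

*Locating the large entries.* Let $H$ be the least power of two that is at least $200k\log n$, and let $h=Hg^2$. In one *trial* we choose maps $\alpha,\beta:[n]\to[h]$ and signs $\sigma_i,\tau_t\in\{\pm1\}$, all uniformly and independently. The *cell* of a pair $(i,t)$ is $(\alpha(i),\beta(t))$. For $I\subseteq P$ and $J\subseteq[n]$ define an $h\times h$ matrix by
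$$Z^{I,J}[v,v']=\sum_{i\in I:\ \alpha(i)=v}\ \ \sum_{t\in J:\ \beta(t)=v'}\sigma_i\tau_tM_{it}.$$

Name the gates by strings of $\log n$ bits, and let $Q_j$ be the set of gates whose $j$th bit is $1$. We compute the $2\log n$ matrices $Z^{P\cap Q_j,[n]}$ and $Z^{P,Q_j}$. Each cell then proposes a pair $(i,t)$. The $j$th bit of $i$ is $1$ exactly when the cell's entry in $Z^{P\cap Q_j,[n]}$ has magnitude at least $1/2$, and the bits of $t$ are read in the same way from the $Z^{P,Q_j}$. We keep a proposal if $i\in P$ and direct evaluation gives $M_{it}\ge1$. By (6), only members of $E$ are kept.

Fix $(i,t)\in E$. Another pair falls in its cell with probability $1/h$ if the two pairs agree in one coordinate, and with probability $1/h^2$ otherwise. So the cell contains a second member of $E$ with probability at most
$$2kg^2/h+|E|/h^2\le1/50 .$$
In any one of our matrices, consider the total contribution to this cell from pairs outside $E$. The random signs cancel all cross terms in its second moment, which is therefore at most
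$$g^{-2}\big(2n/h+n^2/h^2\big)\le3/H.$$
The probability that this contribution reaches magnitude $1/2$ in any of the $2\log n$ matrices is thus at most $24(\log n)/H\le1/8$.

If neither event occurs, the cell proposes $(i,t)$. Hence a trial finds $(i,t)$ with probability at least $1/2$, and $7\log n$ trials find all of $E$ except with probability $n^{-5}$. The total failure probability is at most $3n^{-5}\le n^{-3}$.

*Computing the matrices.* Let $L$ be the number of monomials of degree $p$ in $2d$ variables. Since $\log n\le6\kappa p$ and $\kappa p\le\kappa+\frac12\log g$,
$$L\le\Big(\frac{e(2d+p)}p\Big)^p\le(1400\,\kappa\,16^k4^\kappa)^p\le4^{(1+\eta)\kappa p}\le2^{O(k)}g^{1+\eta}.$$
Let $\hat b_t\in\mathbb Z^L$ list the values of these monomials at $\vec b_t$. Let $\hat a_i$ list their values at $\vec a_i$, multiplied by the corresponding multinomial coefficients. Then $\langle\hat a_i,\hat b_t\rangle=\langle\vec a_i,\vec b_t\rangle^p$. It follows that $Z^{I,J}[v,v']$ is $(2/d)^{2p}$ times the entrywise inner product of the $L\times L$ matrices
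$$U_v=\sum_{i\in I:\ \alpha(i)=v}\sigma_i\,\hat a_i\hat a_i^{\mathsf T},\qquad V_{v'}=\sum_{t\in J:\ \beta(t)=v'}\tau_t\,\hat b_t\hat b_t^{\mathsf T}.$$

All integers involved have $\mathrm{poly}(k,\log n)$ bits. Up to factors of $2^{O(k)}(\log n)^{O(1)}$, the costs are as follows.

- Forming all $\hat a_i$ and $\hat b_t$ costs $g^{4+\eta}$, and checking the proposals costs $g^4$.
- To form the $U_v$, cut the sets $I\cap\alpha^{-1}(v)$ into pieces of at most $g$ gates. There are at most $h+n/g\le2h$ pieces. The sum over a piece is the product of an $L\times g$ matrix and a $g\times L$ matrix, which takes $\lceil L/g\rceil^2$ square products of order $g$. The total is $g^{2+\omega+3\eta}$, and likewise for the $V_{v'}$.
- All the inner products are given by one product of an $h\times L^2$ matrix and an $L^2\times h$ matrix. This takes $H^2\lceil L^2/g^2\rceil$ square products of order $g^2$, for a cost of $g^{2\omega+4\eta}$.

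Since $\omega\ge2$, the last cost dominates. It equals $n^{2\omega/3+2\gamma/3}$, which leaves room for the logarithmic factors. □(Lemma 5)

The algorithm itself has three stages, which remove inputs of successively smaller fan-out. For $j=1,2$, form a set $P_j$ by choosing $5g^j\log n$ gates uniformly with replacement, and let $P_3=[n]$. An input of fan-out at least $g^{3-j}$ feeds no gate of $P_j$ with probability at most $e^{-5\log n}\le n^{-7}$. There are at most $kn\le n^2$ inputs. So for each $j\in\{1,2\}$, except with probability $n^{-5}$, every such input feeds a gate of $P_j$.

Stage $j$ begins by obtaining, for each $i\in P_j$, a list that contains $\Gamma_K(i)$. It then takes the gates $i\in P_j$ in turn, prunes the list to the current $\Gamma_K(i)$ using the pair sample, and completes $i$. At the end of the stage, $K$ contains every input that feeds $P_j$. The lists are obtained as follows.

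1. In the first stage each list is $[n]$. Their total length is at most $5g^4\log n$.
2. In the second stage all inputs outside $K$ have fan-out less than $g^2$. Each gate has at most $kg^2$ neighbors, so $P_2$ gives at most $5kg^4\log n$ pairs, and Lemma 5 lists them.
3. In the third stage all inputs outside $K$ have fan-out less than $g$. Each gate has at most $kg$ neighbors, so $P_3$ gives at most $kg^4$ pairs, and Lemma 5 applies again.

After the third stage $K$ contains every input, and the circuit is reconstructed. Apart from the tables, the algorithm uses $2^{O(k)}\log n$ observations, which we call *auxiliary*, and time $2^{O(k)}n^{2\omega/3+\gamma}$. We halt any run that exceeds this time, requests more than $k^2n$ tables, or meets inconsistent counts. Given correct tables, a run can fail only through the pair sample, the choice of $P_1$ or $P_2$, or one of the two uses of Lemma 5. Since $n\ge8$, this has probability at most $5n^{-3}\le1/(8n)$.

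Now suppose that $\delta\ge1/(4n)$. We compute all tables from one further sample of size
$$N=\big\lceil c^{-1}2^\Phi\ln(16k^3n/\delta)\big\rceil .$$
The requests are adaptive, so the union bound needs some care. Fix the auxiliary observations and the algorithm's coins, and consider the *ideal* run, in which every table is correct. Its at most $k^2n$ requests do not depend on the new sample. By (4), that sample answers all of them correctly except with probability $\delta/2$. When it does, induction on the requests shows that the actual run coincides with the ideal one.

The overall failure probability is therefore at most $1/(8n)+\delta/2\le\delta$. The tables take time $O(k^2nN\log k)$. Allowing for the factor $8$ lost in padding $n$, we obtain all the stated bounds for this range of $\delta$.

If $\delta<1/(4n)$, let $m=\lceil\log(1/\delta)/\log n\rceil$. Make $2m-1$ independent runs, each with failure probability at most $1/(4n)$, sort the footprints in each output, and return the majority answer. The probability that $m$ or more runs fail is at most $4^m(4n)^{-m}\le\delta$. Since $m\log n=O(\log(n/\delta))$, the bounds on time and observations follow. □(Theorem 1)

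## 4 Hardness Results

We give two limits on improving Theorem 1. The first concerns the number of observations and is unconditional. The second concerns the exponent of $n$ and takes the form of a reduction.

### 4.1 Hardness of Exact Learning from Fewer Observations

**Theorem 6** *Let $\delta\le1/16$. If an algorithm exactly learns $OR_n^k$ with confidence $1-\delta$ from $N$ observations, then $N=\Omega(2^{\Phi(k)}\log(n/\delta))$, with an absolute implied constant. Moreover, as $k\to\infty$, uniformly in $n\ge k$ and $\delta$,*
$$N\ge(1-o(1))\,c^{-1}2^{\Phi(k)}\ln(n/\delta).$$

**Proof:** We construct two small circuits that are hard to tell apart, and then place many independent copies side by side.

Let $s$ be the least maximizer in the definition of $\Phi=\Phi(k)$. Put $r=s+2$ and $a=k-2^s$. If $s=0$ then $a=k-1\ge1$. If $s\ge1$, minimality gives $sa>(s-1)(a+2^{s-1})$, and so $a\ge s$. In both cases
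$$a\ge1,\qquad r\le a+2,\qquad r\le2^s+1\le k\le a+2^a.$$
Let $\xi=(1-2^{-a})^{-r}-1$. Since $(1-z)^{-1}\le4^z$ for $0\le z\le1/2$, we have $1+\xi\le4^{(a+2)2^{-a}}$. Thus $\xi\le7$ always, and $\xi\to0$ as $k\to\infty$.

The *odd circuit* has $r$ gates, and one input with footprint $O$ for each $O\subseteq[r]$ of odd size. The *even circuit* has instead one input for each nonempty $O$ of even size. In both circuits, each gate also receives $a$ extra inputs of its own. Every fan-in is $2^{r-2}+a=k$. Let $D_1$ and $D_0$ be the distributions of the odd and even circuits, and let $\pi=2^{-\Phi}$.

**Lemma 7** *We have $D_1[\vec0]=\pi$ and $D_0[\vec0]=2\pi$. For every $\vec y\in\{0,1\}^r$, of Hamming weight $|\vec y|$,*
$$|D_0[\vec y]-D_1[\vec y]|=\pi\qquad\text{and}\qquad D_0[\vec y],\,D_1[\vec y]\ \ge\ \pi(2^a-1)^{|\vec y|}.$$

**Proof:** The odd circuit has $ra+2^{r-1}=\Phi$ inputs, and the even circuit has one fewer. This gives the values at $\vec0$.

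If $T$ is a proper subset of $[r]$, then both $[r]$ and $[r]\setminus T$ have as many odd subsets as even ones. So equally many odd and even sets meet $T$, and $u(T)$ is the same in the two circuits. By (1) and inclusion-exclusion, the probability that the set of zero outputs is exactly $Z$ equals $\sum_{T\supseteq Z}(-1)^{|T\setminus Z|}2^{-u(T)}$. Only the term $T=[r]$ differs between the circuits, and it differs by $\pi$.

For the last claim, one way to generate $\vec y$ is for all inputs other than the extra ones to be $0$, and for the extra inputs to produce $\vec y$. This has probability at least $2^{-2^{r-1}}2^{-ra}(2^a-1)^{|\vec y|}$. □(Lemma 7)

Let $\mu=N\pi$. Let $\epsilon_N$ be the least error probability in deciding, from $N$ observations, between $D_0$ and $D_1$ when each has prior probability $1/2$. Thus $\epsilon_N=\frac12\sum\min\{D_0^N,D_1^N\}$, where the sum is over all samples of size $N$.

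**Lemma 8** $\epsilon_N\ge\frac14\exp\big(-(c+\xi)\mu-6\sqrt\mu\,\big).$

**Proof:** Let $W$ be the mixture of $D_0$ and $D_1$ with $W[\vec0]=\pi/\ln2$, and let $D$ be either $D_0$ or $D_1$. By Lemma 7,
$$\sum_{\vec y\ne\vec0}\frac{(W[\vec y]-D[\vec y])^2}{D[\vec y]}\ \le\ \pi\sum_{\vec y\ne\vec0}(2^a-1)^{-|\vec y|}\ =\ \xi\pi,\tag{7}$$
and the corresponding term for $\vec0$ is at most $\pi$.

Consider the variable $Y=\ln(W[\vec y]/D[\vec y])$, with $\vec y$ drawn from $W$. Its mean is $\sum_{\vec y}\psi(W[\vec y],D[\vec y])$. By (3), the term for $\vec0$ is $c\pi$ for both choices of $D$. Since $\psi(z,z')\le(z-z')^2/z'$, inequality (7) gives $\mathbf E[Y]\le(c+\xi)\pi$. The inequality $\ln^2z\le(z-1)^2/z$ similarly gives $\mathbf E[Y^2]\le(1+\xi)\pi\le8\pi$.

By Chebyshev's inequality, a sample drawn from $W^N$ satisfies
$$\ln(W^N/D^N)\le(c+\xi)\mu+6\sqrt\mu$$
with probability at least $3/4$. With probability at least $1/2$, this holds for both choices of $D$. Summing $\min\{D_0^N,D_1^N\}$ over these samples proves the lemma. □(Lemma 8)

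Now form a random target from $b=\lfloor n/r\rfloor\ge1$ blocks on disjoint inputs, each independently odd or even with equal probability. Give each leftover gate one input of its own. Different choices give different distributions, so an exact hypothesis of any form determines the type of every block.

Given the sample, the types remain independent. Hence no rule identifies all of them with probability greater than $(1-\epsilon_N)^b$. This probability must be at least $1-\delta$, so $b\epsilon_N\le-\ln(1-\delta)\le2\delta$. Lemma 8 now yields
$$(c+\xi)\mu+6\sqrt\mu\ \ge\ \ln\frac b{8\delta}.\tag{8}$$

The right side of (8) is at least $\ln2$. Since $b\ge n/(2r)$ and $r\le\log n+2$, it is also at least $\ln(n/\delta)-\ln(16(\log n+2))$. Together with $\xi\le7$, these bounds give $\mu=\Omega(\log(n/\delta))$. When $k\to\infty$, we have $n\to\infty$, $\mu\to\infty$ and $\xi\to0$, so (8) gives $c\mu\ge(1-o(1))\ln(n/\delta)$. □(Theorem 6)

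Theorems 1 and 6, together with the fact that $\Phi(k)=\Theta(k\log k)$, give the following.

**Corollary 9** *For $\delta\le1/16$, the number of observations needed to learn $OR_n^k$ exactly is $\Theta(2^{\Phi(k)}\log(n/\delta))$. If also $k\to\infty$, $k=n^{o(1)}$ and $\delta\ge1/n$, this number is*
$$(1+o(1))\,c^{-1}2^{\Phi(k)}\ln(n/\delta),$$
*and the algorithm of Theorem 1 attains it. Exact learning in time polynomial in $n$ is possible if and only if $k=O(\log n/\log\log n)$.*

### 4.2 Hardness of Faster Reconstruction

In the *light bulb problem* with correlation $\rho$ [16], we receive independent draws of $n$ fair bits. One unknown pair of bits agrees with probability $(1+\rho)/2$, and all other bits are independent of this pair and of each other. The task is to find the pair. Karppa, Kaski and Kohonen [8] solve it in time $O(n^{2\omega/3+\gamma})$ for all fixed $\rho,\gamma>0$, and ask whether the exponent can be lowered.

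**Theorem 10** *If targets in $OR_n^k$ can be reconstructed in time $t(n)$, then the light bulb problem with correlation $\rho=2^{1/k}-1$ can be solved in time $O(k\,t(n))$, with the same probability of success.*

**Proof:** Let $\vec y$ be the coordinatewise OR of $k$ draws. Every coordinate of $\vec y$ is $0$ with probability $2^{-k}$. The two special coordinates are both $0$ with probability $((1+\rho)/4)^k=2^{-(2k-1)}$, and the other coordinates are independent of them and of each other. This is the distribution of the circuit whose gates all have fan-in $k$, and whose only shared input is one that feeds the two special gates.

We run the reconstruction algorithm on such vectors, computing each bit in $O(k)$ steps when it is read. The footprint of the shared input is the desired pair. □(Theorem 10)

Since $2^{1/k}-1\to0$, a reconstruction algorithm with a single exponent below $2\omega/3$ for every fixed $k$ would improve the bound of [8] at arbitrarily small constant correlations.
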